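# Age of Information in Slotted Relay Networks: Which Distributions Are Possible

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the stationary age of information (AoI) $\Delta$ of a slotted status updating system with any finite number of relays in any topology. Each relay keeps only its freshest packet, and the link outcomes are i.i.d. from slot to slot. Three cases are analyzed:

- **(a)** the links are arbitrarily dependent within a slot;
- **(b)** the transmitters are independent and their broadcast channels are log-supermodular, which covers independent erasures, Bernoulli packet generation and per-transmitter fading;
- **(c)** at most one node transmits successfully in each slot.

Up to truncation, the AoI distributions of case (a) are exactly those for which $\Pr\{\Delta>n\}^{1/n}$ is nonincreasing, and those of case (b) are exactly the distributions with nondecreasing hazard rate. The channel condition cannot be weakened: every channel that violates it destroys this monotonicity in some network. In case (c) the tail probabilities are normalized mixed volumes of two polytopes, and the hazard rate is again nondecreasing. Consequently, in cases (b) and (c) a margin of about $\ln(1/\varepsilon)$ standard deviations above the mean, with a rounding correction, guarantees violation probability at most $\varepsilon$. Our constant is sharp in case (b), while case (a) can require a margin of order $\varepsilon^{-1/2}$.

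## I. Introduction

A remote controller needs fresh information nearly all the time, and a small average age does not ensure this. Since the AoI became a standard measure of timeliness [1], [2], its whole distribution has therefore received growing attention. The distribution is hardest to obtain when an update can reach the destination along several routes of different lengths.

Li *et al.* [3] showed that a relay assisting the direct link can reduce the average AoI. Zhang and Xu [4] derived the stationary distribution of a slotted one-relay system under three relay settings. Their numerical results show a single-peaked distribution, a reduction of both mean and variance by the relay, and the best performance for a preemptive relay without a buffer.

For general topologies, Bedewy, Sun and Shroff [5] proved that forwarding the freshest packet preemptively is optimal over exponential links. Yates [6] gave a recursion over node subsets for the mean, and slotted gossip networks were studied in [7]. Nasser, Issa and Abou-Faycal [8], and Maranzatto and Michelen [9], identified the AoI over independent exponential links with a shortest-path length.

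These works represent the AoI of a given network. In this paper we ask which distributions slotted relay networks can produce at all. Table I summarizes the answers for i.i.d. slots and relays that keep their freshest packet. "Exactly" means that every network has the property and that every truncation of every distribution with the property is realized by a finite network.

**Table I. Possible AoI distributions**

| Links within one slot | AoI distributions | Main tool |
|---|---|---|
| (a) arbitrarily dependent | exactly those with $\Pr\{\Delta>n\}^{1/n}$ nonincreasing | Loomis–Whitney |
| (b) independent log-supermodular transmitters | exactly those with nondecreasing hazard rate | four functions theorem |
| (c) at most one successful transmitter | all have nondecreasing hazard rate | Alexandrov–Fenchel |

Several ingredients have precedents. Over independent exponential links, a monotone hazard rate follows from [8] and Prékopa's theorem [10], because a shortest-path length is concave in the link weights. That argument does not apply to integer ages. The necessity part of case (a) is an instance of the first-passage results of Brown and Chaganty [11].

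For case (b) we build on the conditional correlation inequalities of van den Berg, Häggström and Kahn [12], from which the special case of independent erasures can also be deduced. We also adapt two steps of Liggett's argument for spin systems [13, Section 5, Facts II and III] to simultaneous updates. In case (c), proving log-concavity by mixed volumes follows Stanley [14], and our polytopes were suggested by the Newton regions of monomial ideals [15].

To our knowledge, the two exact characterizations, the sharp channel condition and the mixed-volume formula are new.

Section II describes the model. Section III treats cases (a) and (b), and Section IV treats case (c). Section V derives consequences for the variance and the violation probability. Examples are given in Section VI, and Section VII concludes.

## II. System Model and Problem Formulation

The nodes are a source $s$, a destination $d$ and a set $\mathcal R$ of $N$ relays. In slot $t$, a random set $\mathcal E_t$ of directed links succeeds. The sets $\mathcal E_t$ are i.i.d., and no link enters $s$ or leaves $d$. We assume that some $s$–$d$ path consists of links with positive success probabilities.

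A transmission takes one slot. The source sends only new packets, and a slot without a packet is modeled by letting all links out of $s$ fail. Each relay stores and retransmits the freshest packet it has received. Thus $\Delta_s(t)=0$ and, starting from arbitrary positive integer ages,
$$
\Delta_v(t)=1+\min\{\Delta_u(t-1): u=v \text{ or } (u,v)\in\mathcal E_t\}\qquad(v\ne s).\tag{1}
$$
The no-buffer-and-preemption system of [4] is a special case with $N=1$. Its feedback deletes only obsolete packets and so does not affect $\Delta_d$.

As in [9], we look backward from time $t$. Let $S_0=\{d\}$ and
$$
S_j=S_{j-1}\cup\{u:(u,v)\in\mathcal E_{t-j+1}\text{ for some }v\in S_{j-1}\}.
$$
A sequence of slots *contains a route* if the links of some $s$–$d$ path succeed, in order, in strictly increasing slots of the sequence.

**Lemma 1.** The stationary AoI $\Delta$ at the destination satisfies
$$
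G(n):=\Pr\{\Delta>n\}=\Pr\{s\notin S_n\}=\Pr\{n\text{ given slots contain no route}\}.\tag{2}
$$

*Proof.* Let $t\ge n$. As long as $s\notin S_{j-1}$, iterating (1) gives $\Delta_d(t)=j+\min_{u\in S_j}\Delta_u(t-j)$. Only the source has age zero. Hence $\Delta_d(t)\le n$ if and only if $s\in S_n$, that is, if and only if the last $n$ slots contain a route. ∎

Under any forwarding rule, a packet of age at most $n$ needs such a route. So for the same link outcomes, no rule and no amount of buffering gives a smaller AoI than (1). This is the slotted form of the optimality in [5].

When $G(n-1)>0$, the *hazard rate* is
$$
h(n)=\Pr\{\Delta=n\mid\Delta\ge n\}=1-G(n)/G(n-1).
$$
A distribution on $\{1,2,\dots\}$ has *increasing failure rate* (IFR) if $h$ is nondecreasing. Equivalently, $G(n)^2\ge G(n-1)G(n+1)$ for all $n\ge1$. It has *increasing failure rate on average* (IFRA) if $G(n)^{1/n}$ is nondecreasing. IFR implies IFRA, and both properties pass to limits.

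A *cut* is a node set containing $d$ but not $s$. We write $B_u=\{v:(u,v)\in\mathcal E_t\}$ for the set of nodes that hear $u$ in a slot.

## III. Analysis of Age of Information: Simultaneous Transmissions

### A. Analysis of AoI: links are arbitrarily dependent

**Theorem 1.**

(i) The AoI of every network is IFRA.

(ii) If $X$ is IFRA and $K\ge1$ is an integer, some network with $2K-2$ relays has AoI distributed as $\min(X,K)$. All its links are driven by one common fading level.

*Proof.* (i) Generate each slot from a uniform variable on $[0,1]$. Let $A_n\subset[0,1]^n$ be the set of outcomes with no route, so that $\operatorname{vol}A_n=G(n)$. Deleting a slot cannot create a route. Hence each of the $n+1$ projections of $A_{n+1}$ that forget one coordinate lies in $A_n$.

The Loomis–Whitney inequality [16] bounds $(\operatorname{vol}A_{n+1})^n$ by the product of the volumes of these projections. Therefore $G(n+1)^n\le G(n)^{n+1}$.

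(ii) Put $r_n=\Pr\{X>n\}^{1/n}$ for $n<K$, and $r_K=0$. Take two lines of error-free links,
$$
s=a_0\to a_1\to\dots\to a_{K-1},\qquad b_{K-1}\to\dots\to b_1\to b_0=d.
$$
Let $U_t$ be i.i.d. uniform on $[0,1]$. For $i+j+1\le K$, add a link $a_i\to b_j$ that succeeds in slot $t$ exactly when $U_t>r_{i+j+1}$.

Consider slots $1,\dots,n$ with $n\le K$. A route using $a_i\to b_j$ in slot $\tau$ needs $i\le\tau-1$ and $j\le n-\tau$, and hence $U_\tau>r_{i+j+1}\ge r_n$. Conversely, if $U_\tau>r_n$, the choice $i=\tau-1$, $j=n-\tau$ gives a route. Thus $G(n)=r_n^n$. ∎

### B. The stationary AoI: transmitters are independent

Suppose now that the sets $B_u$ are independent. The broadcast channel of $u$ is described by $\varphi_u(A)=\Pr\{B_u\cap A=\emptyset\}$. We call it *log-supermodular* if
$$
\varphi_u(A)\varphi_u(A')\le\varphi_u(A\cup A')\,\varphi_u(A\cap A')\quad\text{for all }A,A'.\tag{3}
$$

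Independent erasures give equality. More generally, suppose the links of $u$ fail independently given a fading level of $u$, with probabilities that are nonincreasing in that level. Let $w,a,b$ be the products of these probabilities over $A\cap A'$, $A\setminus A'$ and $A'\setminus A$. Chebyshev's association inequality gives $\mathbb E[wa]\mathbb E[wb]\le\mathbb E[wab]\mathbb E[w]$, which is (3). The Bernoulli source of [4] is the case of two levels.

**Theorem 2.**

(i) If the transmitters are independent and satisfy (3), the AoI is IFR.

(ii) If $X$ is IFR and $K\ge1$ is an integer, some network with independent erasure links and at most $K-1$ relays has AoI distributed as $\min(X,K)$.

We use the four functions theorem [17]. It states that if nonnegative functions on the subsets of a finite set satisfy
$$
f_1(Y)f_2(Y')\le f_3(Y\cup Y')f_4(Y\cap Y')\quad\text{for all }Y,Y',
$$
then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

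For $q\in[0,1]^{\mathcal R}$, let $\mu_q$ be the law of the random subset of $\mathcal R$ that omits each $u$ independently with probability $q_u$. Write $\wedge,\vee$ for the coordinatewise minimum and maximum. Checking one coordinate at a time gives
$$
\mu_q(Y)\mu_{q'}(Y')\le\mu_{q\wedge q'}(Y\cup Y')\,\mu_{q\vee q'}(Y\cap Y').\tag{4}
$$
Let $\mathcal L$ be the class of nonnegative, nonincreasing functions on the subsets of $\mathcal R$ that satisfy inequality (3). It is closed under products. The next lemma is proved in Appendix A.

**Lemma 2.** Let $g\in\mathcal L$, and for each relay $u$ let $q_u\in\mathcal L$ take values in $[0,1]$. Then $S\mapsto\sum_Y\mu_{q(S)}(Y)g(Y)$ belongs to $\mathcal L$.

*Proof of Theorem 2.* (i) Silencing the source with probability $\theta$ replaces $\varphi_s$ by $\theta+(1-\theta)\varphi_s$. This preserves (3), as shown at the start of Appendix A, and $G(n)$ is continuous in $\theta$. We may therefore assume $\varphi_s>0$.

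For $S\subset\mathcal R$, let $g_n(S)>0$ be the probability that the backward process started from $S\cup\{d\}$ avoids $s$ for $n$ steps. Then $G(n)=g_n(\emptyset)$. The functions
$$
q_u(S)=\mathbf 1\{u\notin S\}\,\varphi_u(S\cup\{d\})
$$
belong to $\mathcal L$. By independence of the transmitters,
$$
g_0=1,\qquad g_{n+1}(S)=\varphi_s(S\cup\{d\})\sum_Y\mu_{q(S)}(Y)g_n(Y).\tag{5}
$$
Lemma 2 and induction show that every $g_n$ belongs to $\mathcal L$.

Put $\rho_n=g_{n+1}/g_n$. By (5),
$$
\rho_{n+1}(S)=\frac{\sum_Y\mu_{q(S)}(Y)g_n(Y)\rho_n(Y)}{\sum_Y\mu_{q(S)}(Y)g_n(Y)}.\tag{6}
$$
We claim that each $\rho_n$ is nonincreasing in $S$. This holds for $\rho_0(S)=\varphi_s(S\cup\{d\})$. Assume it for $\rho_n$, and let $S\subset S'$, so that $q(S)\ge q(S')$. The functions
$$
f_1=\mu_{q(S)}g_n,\quad f_2=\mu_{q(S')}g_n\rho_n,\quad f_3=\mu_{q(S')}g_n,\quad f_4=\mu_{q(S)}g_n\rho_n
$$
satisfy the hypothesis of the four functions theorem. This follows from (4), from $g_n\in\mathcal L$, and from $\rho_n(Y')\le\rho_n(Y\cap Y')$. Its conclusion is $\rho_{n+1}(S')\le\rho_{n+1}(S)$, which proves the claim.

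By (6), $\rho_{n+1}(\emptyset)$ is an average of values $\rho_n(Y)$, each at most $\rho_n(\emptyset)$. Hence $G(n+2)/G(n+1)\le G(n+1)/G(n)$.

(ii) Reduce $K$ if necessary so that $\Pr\{X\ge K\}>0$. Let $h$ be the hazard rate of $\min(X,K)$, and put $h(0)=0$. Take an error-free line $R_{K-1}\to\dots\to R_1\to R_0=d$. Let the links $s\to R_j$ fail independently with probabilities
$$
\frac{1-h(j+1)}{1-h(j)}\in[0,1],\qquad 0\le j<K.
$$
Until the source is reached, $S_{n-1}=\{R_0,\dots,R_{n-1}\}$. The probability that step $n$ misses the source therefore telescopes to $1-h(n)$. ∎

We call the network in part (ii) a *ladder*. The next theorem, proved in Appendix B, shows that (3) is exactly the condition a broadcast channel must satisfy.

**Theorem 3.** Let a broadcast channel with finitely many receivers violate (3). There is a network with independent transmitters, in which the source uses this channel and all other links are independent erasure links, such that $h(n+1)<h(n)$ for all large $n$.

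### C. Links with memory

The two parts of Theorem 2 together also cover some links that are not memoryless. Suppose that by time $t$, link $e=(u,v)$ has delivered what $u$ knew at time $t-X_e(t)$. Assume that the processes $X_e$ are stationary, mutually independent and positive-integer valued, and that $t-X_e(t)$ is nondecreasing.

**Corollary 1.** If every $X_e(0)$ is IFR, so is the AoI at $d$. Moreover, in a finite directed graph with independent positive-integer IFR weights, the distance from a node to any other node reachable from it is IFR.

*Proof.* Let $\ell_u$ be the least lag such that what $u$ knew at time $t-\ell_u$ has reached $d$ by time $t$. Then $\ell_d=0$, the AoI is $\ell_s$, and monotonicity of $t-X_e(t)$ gives
$$
\ell_u=\min_{e=(u,v)}\{\ell_v+X_e(t-\ell_v)\}.
$$
Compute these lags by Dijkstra's algorithm. Each link is read at most once, at a time determined by links read earlier. By stationarity and independence, the values read are independent with the laws of the $X_e(0)$. So the AoI is distributed as the $s$–$d$ distance with these weights, as in [8], [9].

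This identity applies in particular to networks of independent erasure links. Replace each link $e$ by its own ladder for $\min(X_e(0),K)$. The AoI of the resulting erasure network is distributed as the distance with weights $\min(X_e(0),K)$, and it is IFR by Theorem 2(i). Let $K\to\infty$. ∎

Examples include erasure links with fixed propagation delays, and periodic error-free links with independent uniform phases. Another is a never-idle non-preemptive link that repeats a packet until it is received and then fetches the freshest one. For this link, $X_e(0)+1$ is a sum of two independent geometric variables, so its mass function is log-concave and it is IFR.

## IV. Characterizing the Age of Information When the Nodes Share One Channel

Assume now that in every slot at most one of the sets $B_u$ is nonempty. This covers i.i.d. random choice of a transmitter, and slotted ALOHA with fixed access probabilities in which any collision destroys the slot. The receptions of the successful transmitter may be arbitrarily dependent.

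The transmitters now exclude one another, so the product formula (5) fails. We use convex geometry instead.

For a cut $S$ and a node $u\ne d$, put
$$
f_u(S)=\mathbf 1\{u\notin S\}\Pr\{B_u\cap S\ne\emptyset\}.
$$
Fix an integer $M\ge N+1$, and pad the vector $f(S)$ with zeros so that it lies in $\mathbb R^M$. Write $|z|=\sum_i z_i$. Sharing the channel gives $|f(S)|\le1$. Define
$$
\mathcal Q=\{z\in\mathbb R_+^M:|z|\le1\},\qquad \mathcal C=\operatorname{conv}\{f(S):S\text{ a cut}\}+\mathbb R_+^M,\qquad \mathcal K=\mathcal C\cap\mathcal Q.
$$

For nonempty compact convex sets $\mathcal K,\mathcal Q\subset\mathbb R^M$, the mixed volumes $V_0,\dots,V_M$ are defined by Minkowski's formula
$$
\operatorname{vol}(a\mathcal K+b\mathcal Q)=\sum_{n=0}^M\binom MnV_n\,a^nb^{M-n}\qquad(a,b\ge0).\tag{7}
$$
They satisfy the Alexandrov–Fenchel inequalities $V_n^2\ge V_{n-1}V_{n+1}$ for $0<n<M$ [18, Sections 5.1 and 7.3].

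**Theorem 4.** If at most one node transmits successfully in each slot, then
$$
\Pr\{\Delta>n\}=M!\,V_n\qquad(0\le n\le M).\tag{8}
$$
In particular, the AoI is IFR.

The proof uses the following identity, which is established in Appendix C.

**Lemma 3.** For every $t>0$,
$$
e^{-t}\sum_{n\ge0}G(n)\frac{t^n}{n!}=\int_{t\mathcal C}e^{-|z|}\,dz.\tag{9}
$$

*Proof of Theorem 4.* We first show that, for $\gamma\ge t>0$,
$$
t\mathcal C\cap\gamma\mathcal Q=t\mathcal K+(\gamma-t)\mathcal Q.\tag{10}
$$
The right side lies in the left because $\mathcal C+\mathbb R^M_+=\mathcal C$ and $\mathcal K\subset\mathcal Q$.

Conversely, a point of the left side has the form $tc+y$, where $c\in\operatorname{conv}\{f(S)\}$, $y\ge0$ and
$$
|y|\le t(1-|c|)+(\gamma-t).
$$
Both summands are nonnegative since $|c|\le1$. Splitting $y$ proportionally gives $y=ty'+(\gamma-t)y''$ with $y'\ge0$, $|y'|\le1-|c|$ and $y''\in\mathcal Q$. Then $c+y'\in\mathcal K$, which proves (10).

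Since $e^{-|z|}=\int_{|z|}^\infty e^{-\gamma}d\gamma$, the right side of (9) equals
$$
\int_0^\infty e^{-\gamma}\operatorname{vol}(t\mathcal C\cap\gamma\mathcal Q)\,d\gamma.
$$
The range $\gamma<t$ contributes $O(t^{M+1})$ as $t\downarrow0$, because $\operatorname{vol}(\gamma\mathcal Q)=\gamma^M/M!$. By (7) and (10), the range $\gamma\ge t$ contributes
$$
\sum_{n=0}^M\binom MnV_nt^n\int_t^\infty e^{-\gamma}(\gamma-t)^{M-n}d\gamma=e^{-t}\sum_{n=0}^M M!\,V_n\frac{t^n}{n!}.
$$
Multiplying (9) by $e^t$ and comparing Taylor coefficients gives (8). Since $M$ can be arbitrarily large, the Alexandrov–Fenchel inequalities give $G(n)^2\ge G(n-1)G(n+1)$ for every $n\ge1$. ∎

**Remark 1.** Theorems 2 and 4 do not extend to several independent shared channels. Let two relays hear the source without error, and let a fair coin select one of them to reach its own receiver. Together they act as a source delayed by one slot, with $\varphi(\{1\})=\varphi(\{2\})=1/2$ and $\varphi(\{1,2\})=0$. This violates (3), so Theorem 3 gives a network whose AoI is not IFR.

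**Remark 2.** Not every IFR distribution occurs on a shared channel. For example, $\Delta\equiv2$ would require each possible slot outcome, repeated twice, to contain a two-link route. Such a route has two different transmitters.

## V. Performance Metrics of Age of Information

We return to the model of Section II. Write $m=\mathbb E[\Delta]$ and $\sigma^2=\operatorname{Var}[\Delta]$. Let $c_*$ be the maximum, over cuts $S$, of the probability that no link enters $S$ from outside in a slot.

**Corollary 2.**

(i) Every network satisfies $\sigma^2\le m(m-1)$. If the direct link succeeds with probability $\pi>0$, then $m\le1/\pi$ and $\sigma^2\le(1-\pi)/\pi^2$, which are the values without relays.

(ii) In cases (b) and (c), for $n>k\ge1$ with $G(k)>0$,
$$
G(k)\,c_*^{\,n-k}\le G(n)\le G(k)\,(1-h(k))^{n-k}.\tag{11}
$$
If $c_*>0$, then $h(n)$ converges monotonically to $1-c_*$.

*Proof.* (i) Theorem 1 implies $G(i+j)\le G(i)G(j)$. Summing over $i,j\ge0$ gives $\mathbb E[\Delta(\Delta+1)]/2\le m^2$, which is the first bound. Also $G(n)\le G(1)^n=(1-\pi)^n$, so $m\le1/\pi$.

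(ii) Blocking one cut for $n$ slots gives $G(n)\ge c_*^n$. If $\Delta>n\ge N$, the backward set is a cut that fails to grow in at least $n-N$ steps, so $G(n)\le\binom nNc_*^{n-N}$. Thus $G(n)^{1/n}\to c_*$.

When $c_*>0$, the nonincreasing ratios $G(n)/G(n-1)$ must have the same limit, and both bounds follow. When $c_*=0$, the lower bound is trivial and the upper bound again follows from monotonicity. ∎

Part (i) extends the comparison with the relay-free system observed in [4] to every network.

A guarantee with violation probability $\varepsilon$ is described by the quantile $n_\varepsilon=\min\{n:G(n)\le\varepsilon\}$. From the mean and variance alone, Cantelli's inequality gives only $n_\varepsilon\le m+\sigma\sqrt{(1-\varepsilon)/\varepsilon}$. Put
$$
x(\varepsilon)=\frac{\ln(1/\varepsilon)-1+\varepsilon}{\sqrt{1-2\varepsilon\ln(1/\varepsilon)-\varepsilon^2}},
$$
which is $\ln(1/\varepsilon)-1+o(1)$ as $\varepsilon\to0$.

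**Theorem 5.** Let $0<\varepsilon<1$.

(i) In cases (b) and (c), for every topology and any number of relays,
$$
n_\varepsilon\le m+\tfrac12+x(\varepsilon)\sqrt{\sigma^2+\tfrac1{12}}.\tag{12}
$$

(ii) The factor $x(\varepsilon)$ cannot be reduced, even for independent erasure links.

(iii) If $\varepsilon<1/e$, there are networks of case (a) with arbitrarily large $\sigma$ and
$$
n_\varepsilon\ge m+\frac{1-e\varepsilon}{\sqrt{e\varepsilon}}\,\sigma.
$$

The proof is in Appendix D. Mean–variance bounds for continuous IFR distributions are classical [19], [20]. Theorems 2 and 4 are what make them applicable to slotted networks.

## VI. Numerical Results

Take the parameters of [4]: generation probability $p=2/5$ and link success probabilities $P_1=1/4$, $P_2=P_3=1/3$. Recursion (5) gives
$$
G(n)=\tfrac32(0.8)^n-\tfrac12(0.6)^n,\qquad m=6.25,\qquad\sigma^2=23.4375.
$$
The hazard rates are $0.100,\ 0.133,\ 0.154,\ 0.167,\dots$. They start at the direct-link probability $pP_1$ and rise to $0.2$, the success probability of the weaker cut. Table II compares the quantile bounds, rounded down to integers.

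**Table II. Quantiles of the one-relay system**

| $\varepsilon$ | $x(\varepsilon)$ | Exact $n_\varepsilon$ | Bound (12) | Cantelli bound |
|---|---|---|---|---|
| $10^{-3}$ | 5.95 | 33 | 35 | 159 |
| $10^{-6}$ | 12.82 | 64 | 68 | 4847 |

The single peak seen in [4] does not persist in larger networks. The two-relay ladder with hazard rates $(0.3,0.3,1)$ has probabilities $(0.3,0.21,0.49)$, with two peaks.

Under network-wide fading, the hazard rate itself can fall. Theorem 1 with $(r_1,\dots,r_4)=(1,\frac12,\frac12,0)$ gives hazard rates $(0,\frac34,\frac12,1)$. At $\varepsilon=10^{-6}$, such fading can require a margin of more than $600$ standard deviations. When each transmitter fades independently, the factor in (12) is $12.82$.

## VII. Conclusion

For relays that keep their freshest packet and i.i.d. slots, we determined the possible AoI distributions, up to truncation, in two settings. Arbitrary dependence within a slot gives the IFRA class. Independent log-supermodular transmitters give the IFR class, and the channel condition is sharp. On one shared channel the tail is a sequence of normalized mixed volumes, so the AoI is again IFR. In the two IFR settings, the mean and variance yield an exponential bound on the upper tail.

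The exact class of shared-channel distributions remains open. Our results also do not cover networks of the idling non-preemptive relays considered in [4].

## Appendix A. Proof of Lemma 2

We first show that adding a nonnegative constant to a nonnegative, nonincreasing function preserves (3). Let $a,b,c,e$ be its values at $A\cap A'$, $A$, $A'$ and $A\cup A'$. From $ae\ge bc$ and $(a-b)(a-c)\ge0$ we get $a(a+e-b-c)\ge0$. Hence $a+e\ge b+c$, the case $a=0$ being trivial. It follows that $(a+\theta)(e+\theta)\ge(b+\theta)(c+\theta)$ for $\theta\ge0$.

Replacing $g$ by $g+\theta$ and $q_u$ by $\theta+(1-\theta)q_u$, and letting $\theta\downarrow0$ at the end, we may assume that all these functions are positive. Put
$$
F(q)=\sum_Y\mu_q(Y)g(Y),\qquad\Psi(y)=\ln F\big((e^{y_u})_u\big),\qquad y\in(-\infty,0]^{\mathcal R}.
$$

As a function of one coordinate, $F=\alpha+\beta q_u$ with $\alpha>0$. Also $\beta\ge0$, because $g$ is nonincreasing. So $\Psi$ is nondecreasing and convex in each coordinate. In particular, $F(q(S))$ is nonincreasing in $S$.

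By (4) and the four functions theorem, $F(q)F(q')\le F(q\wedge q')F(q\vee q')$. Hence the mixed second derivatives of $\Psi$ are nonnegative too, and every entry of its Hessian is nonnegative.

Take logarithms coordinatewise, and set
$$
y=\ln q(A\cap A'),\qquad v=y-\ln q(A)\ge0,\qquad v'=y-\ln q(A')\ge0.
$$
Integrating $v^{\mathsf T}\nabla^2\Psi\,v'$ over the parallelogram with corners $y$, $y-v$, $y-v'$ and $y-v-v'$ gives
$$
\Psi(y-v)+\Psi(y-v')\le\Psi(y)+\Psi(y-v-v').
$$
Since each $q_u$ satisfies (3), we have $y-v-v'\le\ln q(A\cup A')$. Monotonicity of $\Psi$ now yields
$$
F(q(A))\,F(q(A'))\le F(q(A\cap A'))\,F(q(A\cup A')).\qquad∎
$$

## Appendix B. Proof of Theorem 3

Let $A,A'$ violate (3) for the channel $\varphi$. Then $\varphi_0=\varphi(A\cap A')>0$. The numbers
$$
\alpha=\varphi(A)/\varphi_0,\qquad\beta=\varphi(A')/\varphi_0,\qquad\gamma=\varphi(A\cup A')/\varphi_0
$$
satisfy $0<\alpha,\beta\le1$ and $\gamma<\alpha\beta$. We can therefore choose $x\in(0,\alpha)$ and $y\in(0,\beta)$ with $\gamma<\beta x<\alpha y$.

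Make the receivers of the channel relays, and add three relays $a,b,c$. Use error-free links from every node of $A$ to $a$, from every node of $A'$ to $b$, from every node of $A\cap A'$ to $c$, and from $c$ to $d$. The links $a\to d$ and $b\to d$ fail independently with probabilities $x$ and $y$.

For $j\ge1$, let $w_j$ equal $1,\alpha,\beta$ or $\gamma$ according as $S_j\cap\{a,b\}$ is $\emptyset,\{a\},\{b\}$ or $\{a,b\}$. The source cannot be reached in the first two backward steps. Given the outcomes of the relay links, it is missed in step $j+2$ with probability $\varphi_0w_j$, independently over $j$. Hence
$$
G(n+2)=\varphi_0^nH(n),\qquad H(n)=\mathbb E[w_1\cdots w_n].
$$

Split $H=H_\emptyset+H_a+H_b+H_{ab}$ according to $S_n\cap\{a,b\}$. Then $H_\emptyset(n)=(xy)^n$. Summing over the step in which $a$ or $b$ joins gives
$$
H_a(n)=\frac{\alpha(1-x)}{\alpha-x}\big[(\alpha y)^n-(xy)^n\big],\qquad
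H_b(n)=\frac{\beta(1-y)}{\beta-y}\big[(\beta x)^n-(xy)^n\big].
$$
Finally, $H_{ab}(0)=0$ and
$$
H_{ab}(n+1)=\gamma\big[H_{ab}(n)+(1-y)H_a(n)+(1-x)H_b(n)+(1-x)(1-y)H_\emptyset(n)\big].
$$

Put $\lambda_1=\alpha y$, $\lambda_2=\beta x$ and $\lambda_3=\max(\gamma,xy)$, so that $\lambda_1>\lambda_2>\lambda_3$. Since $\gamma<\lambda_2$, the last recursion contributes nonnegative multiples of $\lambda_1^n$ and $\lambda_2^n$. Thus
$$
H(n)=C_1\lambda_1^n+C_2\lambda_2^n+O(n\lambda_3^n),\qquad C_1,C_2>0.
$$
Consequently,
$$
H(n-1)H(n+1)-H(n)^2=C_1C_2(\lambda_1-\lambda_2)^2(\lambda_1\lambda_2)^{n-1}+O\big(n(\lambda_1\lambda_3)^n\big),
$$
which is positive for all large $n$. The ratios $G(n+1)/G(n)$ are therefore eventually strictly increasing. ∎

## Appendix C. Proof of Lemma 3

Perform the backward steps at the points of a rate-one Poisson process, and let $T$ be the time at which $s$ joins. By Lemma 1, the left side of (9) is $\Pr\{T>t\}$. At most one node joins per step, so the resulting chain $S(\tau)$ jumps from $S$ to $S\cup\{u\}$ at rate $f_u(S)$.

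We use Sellke's threshold construction [21]. Let $z\in\mathbb R_+^M$ have independent unit exponential coordinates. Node $u$ joins when its *exposure* $\int_0^\tau f_u(S(\tau'))\,d\tau'$ reaches $z_u$. By memorylessness, this produces the same chain.

The boundary of a convex set has measure zero. It therefore suffices to prove
$$
z\in\operatorname{int}(t\mathcal C)\ \Longrightarrow\ T>t\ \Longrightarrow\ z\in t\mathcal C.
$$

If $T>t$, then $S(\tau)$ is a cut for all $\tau\le t$. Exposure stops when a node joins, so $z\ge\int_0^tf(S(\tau))\,d\tau$. This integral belongs to $t\operatorname{conv}\{f(S)\}$, which proves the second implication.

For the first, let $z$ be an interior point. There is a probability vector $w$ on the cuts such that
$$
z_u>t\sum_Sw_Sf_u(S)\quad\text{for every }u\ne d.\tag{13}
$$
Each $f_u$ is submodular. Indeed, it is the expectation of
$$
\mathbf 1\{(B_u\cup\{u\})\cap S\ne\emptyset\}-\mathbf 1\{u\in S\},
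$$
a submodular function minus a modular one.

Among the probability vectors $w'$ on the cuts with $\sum w'_Sf(S)\le\sum w_Sf(S)$, choose one that maximizes $\sum w'_S(\#S)^2$. Suppose two cuts in its support were incomparable. Moving equal mass from them to their union and intersection would preserve the constraint and increase the objective. So the support is a chain, and we may assume this of $w$ in (13).

Let $R(\tau)$, $0\le\tau\le t$, run through this chain in increasing order, spending time $tw_S$ in $S$. We claim that $S(\tau)\subset R(\tau)$ throughout.

Otherwise, let $\tau_0\le t$ be the first time at which a node $u\notin R(\tau_0)$ joins. For $\tau<\tau_0$ we have $S(\tau)\subset R(\tau)$ and $u\notin R(\tau)$, so $f_u(S(\tau))\le f_u(R(\tau))$. Then
$$
z_u=\int_0^{\tau_0}f_u(S(\tau))\,d\tau\le\int_0^tf_u(R(\tau))\,d\tau=t\sum_Sw_Sf_u(S),
$$
contradicting (13). Since $s\notin R(t)$, it follows that $T>t$. ∎

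## Appendix D. Proof of Theorem 5

(i) Let $\Lambda$ be the piecewise linear interpolation of $-\ln G(n)$, with $\Lambda=\infty$ on $(n-1,\infty)$ if $G(n)=0$. By Theorem 2 or Theorem 4, $\Lambda$ is convex. Hence
$$
\psi(a)=\max\{y\ge0:\Lambda(y)\le a\}
$$
is concave and nondecreasing. Let $\xi$ be a unit exponential variable and put $Y=\psi(\xi)$. Then $\Pr\{Y\ge n\}=G(n)$, so we may take $\Delta=\lfloor Y\rfloor+1$.

*Moments of $Y$.* Given $\Delta=n$, the fractional part of $Y$ has density proportional to $e^{-\theta_nw}$ on $[0,1)$, where $\theta_n=-\ln(1-h(n))$. It equals zero if $h(n)=1$. Its mean $\nu_n$ lies in $[0,\frac12]$ and is nonincreasing in $n$. Its variance is
$$
\frac1{\theta_n^2}-\frac1{4\sinh^2(\theta_n/2)}\le\frac1{12}.
$$
This inequality is equivalent to $(1-z^2/3)\sinh^2z\le z^2$ with $z=\theta_n/2$. The latter is trivial for $z^2\ge3$. For $z^2<3$ it follows termwise from
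$$
\frac{\sinh^2z}{z^2}=\sum_{j\ge0}\frac{2^{2j+1}z^{2j}}{(2j+2)!}\le\sum_{j\ge0}\Big(\frac{z^2}{3}\Big)^j.
$$

The support of $\Delta$ is an interval of integers, on which $n\mapsto n-1+\nu_n$ is 1-Lipschitz. The law of total variance therefore gives
$$
\mathbb E[Y]\le m-\tfrac12,\qquad\operatorname{Var}[Y]\le\sigma^2+\tfrac1{12}.\tag{14}
$$

*The quantile of $Y$.* Put $L=\ln(1/\varepsilon)$, $Z=(L-\xi)_+$ and $W=(\psi(L)-Y)_+$. Then $W=\chi(Z)$, where $\chi(z)=\psi(L)-\psi(L-z)$ is convex and $\chi(0)=0$. Thus $\chi(z)/z$ is nondecreasing.

Chebyshev's association inequality, applied under the law biased by $Z$, gives $\mathbb E[ZW]\mathbb E[Z]\ge\mathbb E[Z^2]\mathbb E[W]$. Equivalently,
$$
\operatorname{Cov}(Z,W)\ge\mathbb E[W]\operatorname{Var}[Z]/\mathbb E[Z].
$$
Direct integration gives $\mathbb E[Z]=L-1+\varepsilon$ and $\operatorname{Var}[Z]=1-2\varepsilon L-\varepsilon^2$. By the Cauchy–Schwarz inequality, and because $W$ is a 1-Lipschitz function of $Y$,
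$$
\psi(L)-\mathbb E[Y]\le\mathbb E[W]\le x(\varepsilon)\sqrt{\operatorname{Var}[W]}\le x(\varepsilon)\sqrt{\operatorname{Var}[Y]}.
$$
Finally, $G(n_\varepsilon-1)>\varepsilon$ implies $n_\varepsilon-1\le\psi(L)$. Together with (14), this proves (12).

(ii) By Theorem 2(ii), independent erasure links realize $G(n)=\varepsilon^{n/K}$ for $n<K$, with $G(K)=0$. Here $n_\varepsilon=K$. As $K\to\infty$, the bounded variables $L\Delta/K$ converge in distribution to $\min(\xi,L)=L-Z$. Hence $\sigma\to\infty$ and $(n_\varepsilon-m)/\sigma\to x(\varepsilon)$.

(iii) Let $J$ be a large integer and $D=\lfloor J/(L-1)\rfloor$. Define
$$
G(n)=\begin{cases}1,&n<J,\\ (e\varepsilon)^{n/J},&J\le n<J+D,\\ 0,&n\ge J+D.\end{cases}
$$
This distribution is IFRA, so Theorem 1(ii) realizes it. Since $G(J+D-1)>\varepsilon$, we have $n_\varepsilon=J+D$.

The variable $\Delta-J$ lies in $[0,D]$ and is nonzero with probability $e\varepsilon$. Hence $m\le J+e\varepsilon D$ and $\sigma^2\le e\varepsilon D^2$, which gives the stated inequality. The values $J$ and $J+D$ have probabilities $1-e\varepsilon$ and more than $\varepsilon$, so $\sigma\to\infty$ as $J\to\infty$. ∎
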